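# Optimal Correlated Equilibria of Two-Player Markov Games Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium selection in multi-agent reinforcement learning: given a Markov game, find the largest welfare of any correlated equilibrium. Set-valued value iteration solves this problem up to an incentive error $\delta$, in time polynomial in $1/\delta$. Time polynomial in $\log(1/\delta)$ is known for finite-horizon games with two players who take turns. We show that neither restriction on the players can be removed. First, with two players who move simultaneously and any fixed discount factor, it is undecidable whether the optimal welfare is $0$ or at least $1$. Next, over a finite horizon the problem is PSPACE-hard, and the Exponential Time Hypothesis implies that a polynomial dependence on $1/\delta$ is necessary. Computing the value of optimal commitment with correlation is also PSPACE-hard. Finally, the results on welfare extend to turn-based games with three players.

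## 1 INTRODUCTION

A general-sum Markov game can have many equilibria, so a multi-agent learning algorithm must choose among them. Correlated equilibria (CE) are a natural target. Their payoffs form a convex set, and in a one-shot game the best one solves a linear program. Correlated Q-learning solves such a program at each state (Greenwald and Hall, 2003). Optimizing over the whole game requires history-dependent policies. This led to versions of value iteration that keep a *set* of payoff vectors at each state (Murray and Gordon, 2007; MacDermed and Isbell, 2009; MacDermed et al., 2011; Gan and Majumdar, 2025).

These methods discretize the sets. They allow the incentive constraints to be violated by $\delta$, and their cost is polynomial in $1/\delta$ for a fixed number of players. Single-agent planning, by contrast, can be done exactly in polynomial time. Zhang, Cheng and Conitzer (2023) nearly closed this gap for finite-horizon games with two players who take turns. They obtained time polynomial in $\log(1/\delta)$ for optimal CE, and an exact algorithm when one player can commit.

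To our knowledge, it has remained open whether such guarantees extend to simultaneous moves or to a third player, and whether the exact discounted problem can be solved at all. We answer these questions negatively.

**Challenges.** Known undecidability proofs for Nash equilibria concern undiscounted games and independent randomization. A mediator can mix equilibria, so information stored in a payoff vector can be averaged away. With two players, the whole computation must also fit into convex subsets of the plane. Finally, discounting shrinks the effect of late events.

**Our approach.** We store a number $t$ as the payoff vector $(t,-t^2)$, in a game whose equilibrium payoffs all lie on or below this parabola. A mixture can reach the parabola only if all its components store the same number. Hence a choice by the mediator acts as an existential quantifier, and a random transition acts as a universal one. We then give each player an outside option whose value the opponent sets. When the resulting constraints bind, they rescale the two continuation payoffs by factors of our choice. This cancels the discount and lets us multiply $t$ by constants.

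Our contributions, summarized in Table 1, are the following.

- For two players and any fixed discount factor, the optimal CE welfare cannot be computed to any additive error below $1/2$.
- For two players and a finite horizon, the problem is PSPACE-hard, even with exponentially small incentive errors. We also prove hardness of optimal commitment, and of deciding whether offline data can certify an equilibrium.
- The results on welfare hold for three players who take turns.

| Players and moves | Exact CE, discounted | CE, finite horizon, $\delta$ in binary | Commitment, finite horizon |
|---|---|---|---|
| Two, turn-based | not settled here | polynomial time† | polynomial time† |
| Two, simultaneous | **undecidable** | **PSPACE-hard** | **PSPACE-hard** |
| Three, turn-based | **undecidable** | **PSPACE-hard** | not studied here |

*Table 1: Complexity of computing the optimal value. Bold entries are proved in this paper. Entries marked † are due to Zhang, Cheng and Conitzer (2023).*

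## 2 PRELIMINARIES

### 2.1 Markov Games

A Markov game has finitely many players, states and actions, an initial state, and rational rewards and transition probabilities. Transition probabilities may sum to less than one, and the game ends with the remaining probability. Rewards are discounted by a rational $\gamma\in(0,1]$. We allow $\gamma=1$ only for games of finite horizon. States and played actions are public. A game is *turn-based* if at most one player has a choice at each state.

**Equilibria.** At each step, a *mediator* draws a joint action as a function of all past states, recommendations and actions. It privately tells each player her component. The mediator is a $\delta$-CE if no player can raise her expected total payoff by more than $\delta$ while the others obey. A CE is a $0$-CE.

*Welfare* is the sum of the players' payoffs, and $\mathrm{OPT}_\delta$ is its supremum over all $\delta$-CE. An *$(\epsilon,\delta)$-estimate* is a number in $[\mathrm{OPT}_0-\epsilon,\ \mathrm{OPT}_\delta+\epsilon]$. We write SPE for subgame-perfect Nash equilibrium. Every SPE is a CE.

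### 2.2 Stability

Our lower bounds use only a weak consequence of equilibrium. An action is an *exit* if playing it ends the game, whatever the other players do.

A *joint policy* $\pi$ maps public histories to distributions over joint actions. For a history $h$ of positive probability, let $V(h)$ be the vector of expected payoffs from $h$ onward, discounted from $h$. Let $g_i(h)$ be the positive part of the largest amount that player $i$ gains at $h$ by replacing her action with a fixed exit. Set $g_i(h)=0$ if she has no exit or the game has ended.

Writing $h_\ell$ for the history at time $\ell$, we call $\pi$ *$\delta$-stable for player $i$* if
$$\gamma^\ell\,\mathbb E_\pi[g_i(h_\ell)]\le\delta\qquad\text{for all }\ell\ge0 .$$
It is *$\delta$-stable* if this holds for every player.

Obedient play in a $\delta$-CE is $\delta$-stable. Indeed, the left side is the gain from obeying until time $\ell$ and then exiting exactly when $g_i(h_\ell)>0$.

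### 2.3 Scaling Automata

A *scaling automaton* $\mathcal A$ has finitely many states, including an initial state $q_0$ and an accepting state $\top$. Each state $q\ne\top$ has a rational *scale* $\alpha_q>0$ and two *options* $P_q^0,P_q^1$, which are rational distributions over states.

States also have weights $w_q\in(0,1]$. We require $w_\top=1$ and $w_q=\kappa w_{q'}$ for every possible transition $q\to q'$, where $\kappa\in(0,1]$ is a rational constant. We write $w_0$ for the weight of the initial state.

A *configuration* is a pair $(q,t)$, where $t>0$ is called the *register*. Under option $o$, its successors are the pairs $(q',t/\alpha_q)$ with $P_q^o(q')>0$. A set $\Gamma$ of configurations is *closed* if:

- all its registers lie in $(0,1]$;
- it contains $(\top,t)$ only for $t=1$;
- each of its other members has an option whose successors all lie in $\Gamma$.

A configuration is *winning* if it belongs to a closed set.

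A *run* is a random sequence of configurations $(q_j,t_j)$ that stops at $\top$. At any other state it either *aborts* or selects an option, by an arbitrary randomized rule that may depend on the past. The next state is then drawn from that option. The *loss* of a run is
$$L=\begin{cases}(1-1/t)^2&\text{if it stops at }(\top,t),\\ 1/2&\text{if it aborts or never stops.}\end{cases}$$
The automaton is *tame* if every run satisfies $\mathbb E[\sup_j t_j^{-2}]<\infty$ and, almost surely, is either finite or has $t_j\to\infty$.

## 3 UNDECIDABILITY WITH TWO PLAYERS

### 3.1 Construction

We turn an automaton $\mathcal A$ into a game $G(\mathcal A)$ on the same states. State $\top$ pays $(1,-1)$ and ends the game. At a state $q\neq\top$, put
$$a=\alpha_q,\qquad b=\kappa\alpha_q^2,\qquad \beta=\min\{\gamma,a,b\}.$$
Player $i$ either exits or names an option together with a bit $\sigma_i$. The players *agree* if they name the same option.

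| Joint action | Reward of player 1 | Reward of player 2 |
|---|---|---|
| They agree | $(1-\beta/a)\,\sigma_2$ | $-(1-\beta/b)\,\sigma_1$ |
| Only player 1 exits | $\sigma_2$ | $-2$ |
| Only player 2 exits | $0$ | $-\sigma_1$ |
| Any other case | $0$ | $-2$ |

If they agree on option $o$, then with probability $\beta/\gamma$ play moves to a state drawn from $P_q^o$. In all other cases the game ends.

A player's bit affects only her opponent's reward, and it changes the opponent's exit payoff faster than the opponent's reward for staying. The amount that a player can be paid now is therefore tied to what she is promised later.

The game $G^+(\mathcal A)$ places one entry state before $G(\mathcal A)$. Player 1 chooses the row.

| | in | exit |
|---|---|---|
| **in** | $(\tfrac12-\gamma,\ \tfrac12+\gamma w_0)$, then move to $q_0$ | $(-\tfrac12,\tfrac12)$ |
| **exit** | $(\tfrac12,-\tfrac12)$ | $(0,0)$ |

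Each player has at most five actions per state, and all rewards lie in $[-2,2]$.

### 3.2 Theoretical guarantees

Proofs for this section are in Appendix A.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$. From any two-counter machine one can compute a two-player game $G^+(\mathcal A)$ with the following properties.*

1. *If the machine never halts, the game has an SPE with payoff $(\frac12,\frac12)$.*
2. *If it halts, every $0$-stable policy plays (exit, exit) at the entry state and has payoff $(0,0)$.*

*Deciding whether $\mathrm{OPT}_0\ge1$ is $\Pi_1$-complete, that is, equivalent to non-halting. No algorithm computes $\mathrm{OPT}_0$ to additive error below $1/2$.*

**Corollary 1.** *For each $\gamma\in(0,1)$ there is one fixed two-player game for which it is undecidable whether a given rational point is a CE payoff.*

**Remark 1.** The hardness applies to every solution concept that contains the SPE and implies stability. This includes Nash equilibria, normal-form CE, subgame-perfect CE and extensive-form coarse CE. It does not apply to stationary equilibria or to normal-form coarse CE.

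## 4 HARDNESS OVER A FINITE HORIZON

### 4.1 Construction

Let $\psi$ be a quantified 3-CNF formula with variables $z_1,\dots,z_m$ and $J\le8m^3$ distinct clauses. Put $\theta_i=1+4^{-i}$ and $\kappa=\gamma/2$. The automaton $\mathcal A_\psi$ has three phases. Any scale not specified is $1$.

1. **Write.** For $i=1,\dots,m$, one state selects $z_i\in\{0,1\}$ and moves to a state of scale $\theta_i^{z_i}$. If $z_i$ is existential, the option determines it. If it is universal, both options draw it uniformly.
2. **Select.** One state draws a clause uniformly. Two further steps use the options to select one of its literals.
3. **Erase.** For $i=1,\dots,m$, the option at one state selects $z'_i\in\{0,1\}$ and moves to a state of scale $\theta_i^{-z'_i}$. For the variable of the selected literal, both options select the value that makes this literal true. The last step leads to $\top$.

States record only the position, the current bit, and the current clause or literal, so there are polynomially many. Every path reaches $\top$ in $T=4m+3$ steps. A state at distance $d$ from $\top$ has weight $\kappa^d$.

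### 4.2 Theoretical guarantees

Proofs for this section are in Appendix B.

**Theorem 4.1.** *Fix $\gamma\in(0,1]$. There is an integer $C$ such that, with $\delta=2^{-Cm}$, the game $G^+(\mathcal A_\psi)$ of horizon $4m+5$ has the following properties.*

1. *If $\psi$ is true, the game has an SPE with payoff $(\frac12,\frac12)$.*
2. *If $\psi$ is false, every $\delta$-stable policy has welfare at most $1/4$.*
3. *If $\psi$ is false, every policy that is $\delta$-stable for player 1 gives player 2 at most $\frac12-\delta$.*

The Exponential Time Hypothesis (ETH) states that 3-SAT on $m$ variables cannot be solved in time $2^{cm}$ for some $c>0$ (Impagliazzo and Paturi, 2001). The *commitment value* is the largest payoff of player 2 over mediators that player 1 is willing to obey.

**Corollary 2.** *In two-player finite-horizon games, computing a $(1/4,\delta)$-estimate with $\delta$ given in binary is PSPACE-hard. Under ETH, there is $c>0$ such that it cannot be done in time $\mathrm{poly}(\text{size})\cdot\delta^{-c}$. Both statements also hold for computing the commitment value to additive error $\delta$.*

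**Remark 2.** Under ETH, the polynomial dependence on $1/\delta$ in set-valued value iteration is thus optimal up to the exponent. Since the theorem allows any fixed $\gamma$, this also holds for discounted games.

Offline learning of equilibria typically assumes that the data cover some equilibrium and all unilateral deviations from it (Cui and Du, 2022). For history-dependent equilibria, this assumption is hard to check even with unlimited data.

**Corollary 3.** *Suppose that a two-player game is known exactly, except for the rewards at one state-action pair. Consider the following two questions.*

- *Is there a CE that avoids this pair under all unilateral deviations?*
- *Is some mediator a CE for every value of the missing rewards?*

*Both are undecidable for discounted games and PSPACE-hard for finite-horizon games.*

## 5 TURN-BASED GAMES WITH THREE PLAYERS

### 5.1 Construction

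In a turn-based game, an exit payoff cannot depend on a simultaneous move. We use transfers among three players instead. Let
$$W=\begin{pmatrix}4&1&1\\1&2&1\end{pmatrix},$$
with columns $c_1,c_2,c_3$. We store the configuration $(q,t)$ as the unique vector $v(q,t)\in\mathbb R^3$ with first entry $0$ and $Wv(q,t)=(t,-w_qt^2)$.

For $q\neq\top$, keep $a$ and $b$ as before. Put $\beta=\min\{\gamma^9,a,b\}$ and $D=\mathrm{diag}(a/\beta,b/\beta)$. Let $W_i$ be $W$ with its first $i$ columns multiplied by $D$. Let $d_i$ be the vector in the kernel of $W_i$ whose $i$-th entry is $1$. Appendix C shows that it exists and fixes the constants $K$ and $R$ used below.

We replace $q$ by a block of three rounds. Round $i\in\{1,2,3\}$ has three steps.

1. Player $i$ may exit, with zero rewards.
2. Player 1 picks a sign $s\in\{-1,1\}$, and the reward vector is $sKd_i$. In round 3 she also picks an option $o$.
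3. Player 2 may *veto*, which pays $-R$ to everyone and ends the game.

After round 3, with probability $\beta/\gamma^9$, play moves to the block of a state drawn from $P_q^o$. Otherwise it ends. State $\top$ pays $v(\top,1)$ and ends the game.

The game starts with an entry block in which players 1, 2 and 3 may exit in turn. An exit pays $1/3$ to the exiting player and $-1/6$ to each of the others. If nobody exits, the reward is $\frac13\mathbf 1-\gamma^3v(q_0,1)$ and play moves to the block of $q_0$.

All these rewards are stated as values at the start of their block. The actual reward at step $j\ge0$ of a block is $\gamma^{-j}$ times the stated one.

### 5.2 Theoretical guarantees

**Theorem 5.1.** *For three-player turn-based games, with rewards bounded by a constant depending only on $\gamma$, the following hold.*

1. *For each fixed $\gamma\in(0,1)$, distinguishing $\mathrm{OPT}_0\ge1$ from $\mathrm{OPT}_0=0$ is undecidable.*
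2. *For finite horizons and each fixed $\gamma\in(0,1]$, computing a $(1/4,\delta)$-estimate with $\delta$ in binary is PSPACE-hard. Under ETH, there is $c>0$ such that it cannot be done in time $\mathrm{poly}(\text{size})\cdot\delta^{-c}$.*

**Remark 3.** The proof is in Appendix C. The CE constructed there uses vetoes as threats, so we do not claim that it is subgame perfect. Zhang, Cheng and Conitzer (2023) also allow such threats.

## 6 RELATED WORK

**Optimal equilibria in Markov games.** Iteration on sets of promised payoffs goes back to Abreu, Pearce and Stacchetti (1990). The closest algorithmic results are those of Zhang, Cheng and Conitzer (2023) and Gan and Majumdar (2025). The latter also give negative results that motivate relaxing both the objective and the constraints. Letchford et al. (2012) approximate optimal commitment with correlation. For pure strategies with public randomization, Abreu, Brooks and Sannikov (2020) bound the complexity of the two-player payoff set, and they give an example with more players and infinitely many extreme points. We know of no earlier undecidability result for CE in fully observed discounted games.

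**Undecidability of Nash equilibria.** Payoff-constrained Nash equilibria are undecidable in undiscounted games, for many turn-based players (Ummels and Wojtczak, 2011) and for three concurrent players (Bouyer, Markey and Stan, 2014). We take from this literature the idea of storing counters in equilibrium payoffs. The encoding by prime powers is classical (Minsky, 1967). Our potential function is a Lagrangian with history-dependent weights, in the spirit of Marcet and Marimon (2019).

**Other hardness results.** Optimal correlation is hard in extensive-form games with imperfect information (von Stengel and Forges, 2008; Cheval et al., 2025). Our games reveal every past state and action. Finding any stationary Markov coarse CE is PPAD-hard (Daskalakis, Golowich and Zhang, 2023; Farina et al., 2026). In our two-player games an equilibrium is always easy to find, since both players can exit at once. The difficulty lies entirely in selecting a good one.

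## 7 DISCUSSION

We showed that the convexity of correlated equilibria does not make exact equilibrium selection tractable in Markov games, or even computable. Incentive constraints can rescale each player's continuation payoff separately, and two such payoffs suffice to simulate any computation.

Some questions remain. We prove hardness, but not membership in PSPACE, for the finite-horizon problems. We also leave open the decidability of the discounted problem for two turn-based players, and the best exponent of $1/\delta$ for approximate planning.

# Appendix

## A Proof of Theorem 3.1

We first show that winning configurations give equilibria.

**Lemma A.1.** *If $(q,t)$ is winning, then $G(\mathcal A)$ started at $q$ has an SPE with payoff $(t,-w_qt^2)$. If $(q_0,1)$ is winning, then $G^+(\mathcal A)$ has an SPE with payoff $(\frac12,\frac12)$.*

*Proof.* Let $\Gamma$ be a closed set containing $(q,t)$. For each non-accepting member, fix an option whose successors lie in $\Gamma$. The players compute the register from the visited states.

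At $(q,t)\in\Gamma$, both name the fixed option. Independently, player 2 draws her bit with mean $t$ and player 1 draws hers with mean $w_qt^2$. If the configuration ever leaves $\Gamma$, they switch to a fixed SPE (Fact D.1). No unilateral deviation causes such a switch.

A successor $(q',t')$ satisfies $t'=t/a$ and $w_{q'}t'^2=w_qt^2/b$. Therefore
$$(1-\beta/a)\,t+\beta t'=t,\qquad -(1-\beta/b)\,w_qt^2-\beta w_{q'}t'^2=-w_qt^2 .$$
The claimed payoffs are also correct at $(\top,1)$. They form a bounded solution of the policy evaluation equations, so they are the true payoffs.

Now consider a deviation at a single step. Changing one's own bit affects neither one's reward nor the continuation. Exiting gives player 1 exactly $t$ and player 2 exactly $-w_qt^2$. Naming the other option gives $0$ and $-2$, respectively. No such deviation is profitable, so the profile is an SPE by Fact D.1.

At the entry state, let both play "in" and continue from $(q_0,1)$. Each receives $1/2$, which is also what she gets by exiting. ∎

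We next bound the payoffs of an arbitrary joint policy $\pi$. Fix a history $h$ of positive probability at a state $q\ne\top$, and write $V(h)=(X,Y)$. Draw a joint action from $\pi(h)$. Let $r$ be its reward vector and let $S$ be the event that the players agree.

On $S$, extend $h$ to a history $h'$ by this action and a state drawn from the agre option, skipping the random ending of the game. Then $h'$ has positive probability under $\pi$. Write $V(h')=(X',Y')$, so that $V(h)=\mathbb E[r+\mathbf 1_S\,\beta V(h')]$.

**Lemma A.2.** *We have*
$$X\le\mathbb E[\mathbf 1_S\,aX'+\mathbf 1_{S^c}\,r_1]+(a/\beta-1)\,g_1(h),$$
$$Y\le\mathbb E[\mathbf 1_S\,bY'+\mathbf 1_{S^c}\,r_2]+(b/\beta-1)\,g_2(h).$$

*Proof.* By exiting, player 1 gets $\sigma_2$, or $0$ if player 2 also exits. On $S^c$ this is at least $r_1$. Hence
$$g_1(h)\ge\mathbb E\big[\mathbf 1_S\big(\sigma_2-(1-\beta/a)\sigma_2-\beta X'\big)\big]=(\beta/a)\,\mathbb E[\mathbf 1_S(\sigma_2-aX')].$$
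The first claim follows by substituting this into the identity
$$X=\mathbb E[\mathbf 1_S\,aX'+\mathbf 1_{S^c}\,r_1]+(1-\beta/a)\,\mathbb E[\mathbf 1_S(\sigma_2-aX')].$$
By exiting, player 2 gets $-\sigma_1$, or $-2$ if player 1 also exits. On $S^c$ this is at least $r_2$. The same computation, with $(-\sigma_1,b,Y')$ in place of $(\sigma_2,a,X')$, proves the second claim. ∎

Start from any history $h_0$ of positive probability at an automaton state, with any register $t_0>0$. Repeating the step $h\mapsto h'$, and aborting on $S^c$, defines a run of $\mathcal A$. We call it the *induced run* and write $\mathbb E^\circ$ for its expectation.

Define the potential
$$\Phi_{q,t}(x,y)=\frac{y}{w_qt^2}+\frac{2x}{t}-1 .$$
It is affine and increasing in $(x,y)$. It vanishes on the tangent to the parabola $y=-w_qx^2$ at $x=t$.

Put $\Phi_j=\Phi_{q_j,t_j}(V(h_j))$ along the induced run. After an abort, set $\Phi_j=-1/2$. After acceptance, keep the value $\Phi_{\top,t}(1,-1)=-(1-1/t)^2$. Thus $\Phi_j=-L$ once the run has ended.

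**Lemma A.3.** *While the run is at a non-accepting configuration $(q,t)$,*
$$\Phi_j\le\mathbb E^\circ[\Phi_{j+1}\mid h_j]+\xi_j,\qquad \xi_j=\frac{2(a/\beta-1)}{t}\,g_1(h_j)+\frac{b/\beta-1}{w_qt^2}\,g_2(h_j).$$
*If $\mathcal A$ is tame and $\pi$ is $0$-stable, then $\Phi_0\le-\mathbb E^\circ[L]$.*

*Proof.* Apply $\Phi_{q,t}$ to the bounds in Lemma A.2. On $S$,
$$\Phi_{q,t}(aX',bY')=\Phi_{q',t'}(X',Y').$$
On $S^c$ there are two cases. If $r_1=0$, then $r_2\le0$ gives $\Phi_{q,t}(r)\le-1$. Otherwise $r=(1,-2)$, and
$$\Phi_{q,t}(r)\le-2/t^2+2/t-1\le-1/2 .$$
This proves the first claim.

If $\pi$ is $0$-stable, every $\xi_j$ is zero, so $\Phi_0\le\mathbb E^\circ[\Phi_j]$ for all $j$. Payoffs are bounded and there are finitely many weights. Hence $|\Phi_j|$ is at most a constant times $1+\sup_k t_k^{-2}$, which is integrable by tameness.

On almost every infinite run we have $t_j\to\infty$, so $\Phi_j\to-1\le-L$. On finite runs, $\Phi_j$ is eventually $-L$. Dominated convergence gives the second claim. ∎

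We now build the automaton for a two-counter machine (Fact D.2). Take $\kappa=1$, so that all weights equal $1$. Counter values $(n_1,n_2)$ are stored as $t=2^{-n_1}3^{-n_2}$.

There are six *checker* states.

- For $p\in\{2,3\}$, state $Z_p$ has scale $1$, and its options lead to $\top$ and to $Z_p'$. State $Z'_p$ has scale $1/p$ and leads to $Z_p$.
- State $U$ has scale $1$, and its options lead to $Z_3$ and to $U'$. State $U'$ has scale $1/2$ and leads to $U$.

The configuration $(\top,1)$ is reachable from $(Z_p,t)$ exactly when $t=p^{-i}$. It is reachable from $(U,t)$ exactly when $t=2^{-i}3^{-j}$. Here $i$ and $j$ are nonnegative integers. In these cases the configuration is winning.

Write $[q\,|\,Z]$ for the distribution with mass $1/10$ on $q$ and $9/10$ on the checker $Z$. Each instruction $\ell$ becomes a state, and $q_0$ is the first instruction. Let $p$ be the prime of the counter that $\ell$ uses, and let $\bar p$ be the other prime.

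- *Increment and go to $\ell'$.* The scale is $p$, and both options are $[\ell'\,|\,U]$.
- *If zero go to $\ell'$, else decrement and go to $\ell''$.* The scale is $1$, and the options are $[\ell'\,|\,Z_{\bar p}]$ and $[\ell^-\,|\,U]$. The new state $\ell^-$ has scale $1/p$, and both its options are $[\ell''\,|\,U]$.
- *Halt.* The scale is $1/2$, and the state leads to itself.

**Lemma A.4.** *This automaton is tame. Let $t_0$ encode the initial counters. If the machine never halts, then $(q_0,t_0)$ is winning. If it halts, then every run from $(q_0,t_0)$ has positive expected loss.*

*Proof.* Call a state *active* if it is not a checker, a halting state or $\top$. A run that leaves the active states never returns to them. It is active at step $j$ with probability at most $10^{-j}$. An active step multiplies $t^{-2}$ by at most $9$, and no other step increases it. Thus
$$\mathbb E\Big[\sup_jt_j^{-2}\Big]\le t_0^{-2}\sum_{j\ge0}9^{j+1}10^{-j}<\infty .$$
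Almost every infinite run ends in a checker loop or a halting loop, where $t_j\to\infty$. This proves tameness.

Suppose that the machine never halts. Take the configurations of its computation, including those at the states $\ell^-$. Add all winning checker configurations and $(\top,1)$. Choosing the correct option at each test shows that this set is closed.

Suppose that the machine halts and some run has $L=0$ almost surely. This run almost surely never aborts. We claim that it reaches each configuration of the computation with positive probability. By induction, it suffices to show that it takes the correct option at each test.

If it takes the zero option while the counter is positive, it can reach $Z_{\bar p}$ with a register that is not a power of $\bar p$. If it takes the decrement option while the counter is zero, it can pass through $\ell^-$ and reach $U$ with register $p\,\bar p^{-i}$. In both cases $(\top,1)$ becomes unreachable, so $L>0$ with positive probability. The claim follows.

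The run therefore reaches a halting state with positive probability. Its loss there is $1/2$, a contradiction. ∎

It remains to analyze the entry state of $G^+(\mathcal A)$. Let $\rho$, $\rho_1$ and $\rho_2$ be the probabilities of (in, in), (in, exit) and (exit, in). If $\rho>0$, let $(X,Y)$ be the value after entering, and start the induced run there with $t_0=1$. If $\rho=0$, read all terms multiplied by $\rho$ as zero.

For players 1 and 2 respectively, $\delta$-stability gives
$$\rho\gamma(1-X)+\rho_1/2\le\delta,\qquad -\rho\gamma(Y+w_0)+\rho_2/2\le\delta. \tag{1}$$
Since $\Phi_0=2(X-1)+(Y+w_0)/w_0$, these imply
$$\rho\gamma\,\Phi_0\ge-(2+1/w_0)\,\delta. \tag{2}$$

**Proof of Theorem 3.1.** Start the machine with zero counters. Part 1 follows from Lemmas A.1 and A.4.

Suppose that the machine halts and $\pi$ is $0$-stable. If $\rho>0$, then (2) gives $\Phi_0\ge0$, while Lemmas A.3 and A.4 give $\Phi_0<0$. Hence $\rho=0$, and (1) gives $\rho_1=\rho_2=0$. This proves part 2. Both $\Pi_1$-hardness and inapproximability now follow from Fact D.2.

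For membership in $\Pi_1$, consider any two-player game with rewards bounded by $B$ in absolute value. Put $\tau_k=4B\gamma^k/(1-\gamma)$. Let $\mathcal S_k$ assert that some mediator for the first $k$ steps satisfies both of the following:

- its truncated welfare is at least $1-\tau_k$;
- every deterministic deviation gains at most $\tau_k$ in truncated payoff.

This is a finite system of polynomial inequalities, so $\mathcal S_k$ is decidable by Fact D.3. If $\mathrm{OPT}_0\ge1$, every $\mathcal S_k$ holds.

Conversely, suppose that every $\mathcal S_k$ holds. Extend the witnessing mediators arbitrarily, and take a subsequence that converges at each of the countably many histories. Discounting makes the payoff of obedience, and of each fixed deviation, continuous under this convergence. The limit is thus a CE of welfare at least $1$. So $\mathrm{OPT}_0\ge1$ is equivalent to "$\mathcal S_k$ holds for all $k$", which is a $\Pi_1$ statement. ∎

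**Proof of Corollary 1.** Take the fixed machine of Fact D.2 and the game $G(\mathcal A)$ started at $q_0$. Put $t_0=2^{-n}$. If the machine never halts from $(n,0)$, then $(t_0,-t_0^2)$ is an SPE payoff by Lemmas A.1 and A.4. If it halts, every CE has $\Phi_0<0$ by Lemmas A.3 and A.4. Since $\Phi_{q_0,t_0}(t_0,-t_0^2)=0$, that point is then not a CE payoff. ∎

## B Proof of Theorem 4.1

**Lemma B.1.** *Every run of $\mathcal A_\psi$ from $(q_0,1)$ satisfies $|\ln t_j|\le1/3$. If $\psi$ is true, then $(q_0,1)$ is winning. If $\psi$ is false, then every such run has*
$$\mathbb E[L]\ge\epsilon_0:=\frac{32^{-m}}{9J}.$$

*Proof.* At all times, $\ln t=\sum_ie_i\ln\theta_i$ with $e_i\in\{-1,0,1\}$. Also $\frac78\,4^{-i}\le\ln\theta_i\le4^{-i}$. Summing the upper bounds proves the first claim. At $\top$ we have $e_i=z_i'-z_i$.

Suppose that $\psi$ is true. Follow a winning strategy for the existential variables, select a true literal, and erase with $z'=z$. The register stays at most $1$ and ends at $1$. The configurations reached in this way form a closed set.

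Suppose that $\psi$ is false. Fix a winning strategy for the universal variables, together with a rule that picks a falsified clause. By backward induction, with probability at least $2^{-m}/J$, either the run aborts or all its random transitions follow this strategy and rule.

In the latter case, the selected literal is false under $z$ and true under $z'$. Hence $z'\ne z$. If $i$ is the first index at which they differ, the final register satisfies
$$|\ln t|\ge\left(\tfrac78-\tfrac13\right)4^{-i}\ge4^{-m}/2 .$$
Thus $|1-1/t|\ge e^{-1/3}|\ln t|\ge4^{-m}/3$. The loss is at least $16^{-m}/9$, and the same is true after an abort. ∎

**Proof of Theorem 4.1.** Part 1 follows from Lemmas A.1 and B.1. Assume from now on that $\psi$ is false.

All scales lie in $[4/5,5/4]$ and $\kappa=\gamma/2$. At every state we therefore have $\gamma/4\le b\le\min\{\gamma,a\}$, so $\beta=b$. The error term in Lemma A.3 then involves only player 1. Since $a/\beta\le5/(2\gamma)$ and $t\ge e^{-1/3}$,
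$$\xi_j\le(7/\gamma)\,g_1(h_j).$$

Consider a history at step $j$ of the induced run. It occurs at time $j+1$ of the game. Its probability under $\pi$ is at least $\rho\,4^{-j}$ times its probability in the run, because $\beta/\gamma\ge1/4$. If $\pi$ is $\delta$-stable for player 1, it follows that
$$\rho\,\mathbb E^\circ[g_1(h_j)]\le(4/\gamma)^{j+1}\delta .$$
Summing Lemma A.3 over the $T$ steps and using Lemma B.1 gives
$$\rho\,\Phi_0\le-\rho\,\epsilon_0+\Lambda\delta,\qquad \Lambda=\frac{7T}{\gamma}\Big(\frac4\gamma\Big)^T. \tag{3}$$
For fixed $\gamma$, the quantities $\Lambda$, $1/\epsilon_0$ and $1/w_0$ are all $2^{O(m)}$.

*Part 2.* Combining (2) and (3),
$$\rho\le\frac{\delta}{\epsilon_0}\Big(\Lambda+\frac{2+1/w_0}{\gamma}\Big)=2^{O(m)}\delta. \tag{4}$$
Welfare is zero unless both players enter. After entry, player 1 earns at most $1$ per step and player 2 earns at most $0$. Hence welfare is at most $\rho(T+2)$. This is at most $1/4$ for large enough $C$.

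*Part 3.* Player 2's payoff is
$$u_2=\rho\big(\tfrac12+\gamma(Y+w_0)\big)+\rho_1/2-\rho_2/2 .$$
By the first inequality in (1), the quantity $2w_0\big(\delta+\rho\gamma(X-1)-\rho_1/2\big)$ is nonnegative. Adding it and then using (3),
$$\begin{aligned}u_2&\le\rho/2+\rho\gamma w_0\Phi_0+(\tfrac12-w_0)\rho_1+2\delta\\&\le(\rho+\rho_1)\big(\tfrac12-\gamma w_0\epsilon_0\big)+(\Lambda+2)\delta\\&\le\tfrac12-\gamma w_0\epsilon_0+(\Lambda+2)\delta .\end{aligned}$$
For large enough $C$ we have $(\Lambda+3)\delta\le\gamma w_0\epsilon_0$, so $u_2\le\frac12-\delta$. ∎

**Proof of Corollary 2.** The game is computable in time polynomial in $m$. A $(1/4,2^{-Cm})$-estimate is at least $3/4$ if $\psi$ is true, and at most $1/2$ otherwise. By parts 1 and 3, an approximation of the commitment value within $2^{-Cm}/3$ also decides $\psi$. PSPACE-hardness follows from Fact D.4.

If all variables are existential, an algorithm with running time $\mathrm{poly}(\text{size})\cdot\delta^{-c}$ decides 3-SAT in time $\mathrm{poly}(m)\,2^{cCm}$. For small enough $c$, this contradicts ETH. ∎

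**Proof of Corollary 3.** Use the games of Theorems 3.1 and 4.1, and withhold the rewards of (exit, exit) at the entry state.

If $(q_0,1)$ is winning, the SPE of Lemma A.1 avoids this pair under every unilateral deviation. It is a CE whatever the missing rewards are. Both answers are then yes.

Otherwise, when the missing rewards are $(0,0)$, every CE plays (exit, exit) with probability one. This follows from Theorem 3.1, or from (1) and (4) with $\delta=0$. No such mediator is a CE when the missing rewards are $(-1,-1)$, since playing "in" yields $-1/2$. The second answer is thus no.

The first answer is no as well. A CE that avoids the pair under all unilateral deviations would be a CE for every value of its rewards. ∎

## C Proof of Theorem 5.1

We use the automata of Appendices A and B. In both, all scales lie in $[1/3,3]$ and $\kappa\in\{1,\gamma/2\}$. In this appendix, "constant" means a number depending only on $\gamma$. The entries of $D$ lie between $1$ and a constant.

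Deleting column $i$ from $W_i$ leaves a $2\times2$ matrix. For $i=1,2,3$, its determinant is
$$-1,\qquad (4a-b)/\beta,\qquad 7ab/\beta^2 .$$
Since $b\le3a$, each has absolute value at least $1$. So $d_i$ exists, is unique, and has entries bounded by a constant. The columns $c_2,c_3$ are independent, so $v(q,t)$ is well defined. It is uniformly bounded for $t\in(0,1]$.

Within a block, we measure all values at the start of that block.

**Lemma C.1.** *For suitable constants $K$ and $R$, if $(q_0,1)$ is winning, then the three-player game has a CE of welfare $1$.*

*Proof.* Fix a closed set and options as in Lemma A.1. Let $(q,t)$ be a non-accepting member. All its successors have the same weight and register, so they share one vector $v'=v(q',t')$. Define
$$u^4=\beta v',\qquad u^i=u^{i+1}-u^{i+1}_i\,d_i\quad(i=3,2,1).$$
Then $u^i_i=0$. The matrices $W_{i-1}$ and $W_i$ differ only in column $i$, and $W_id_i=0$. Hence
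$$W_{i-1}u^i=W_iu^i=W_iu^{i+1}.$$
It follows that $Wu^1=\beta DWv'=(t,-w_qt^2)$. Since $u^1_1=0$, we get $u^1=v(q,t)$.

All the vectors $u^i$ have entries bounded by a constant. Let $K$ be a rational such bound. In round $i$, the mediator recommends not exiting, a random sign of mean $-u_i^{i+1}/K$, and no veto. In round 3 it also recommends the fixed option. If player 1 disobeys at the second step of a round, it recommends a veto instead. In the entry block it recommends not exiting.

The vectors $u^i$ form a bounded solution of the policy evaluation equations. They are therefore the values at the start of the rounds, and every player's value in the entry block is $1/3$.

We check each kind of deviation.

- An exit in round $i$ gives player $i$ the payoff $0=u_i^i$.
- An exit in the entry block gives $1/3$, the same as obeying.
- An unrecommended veto gives player 2 the payoff $-R$.
- Disobeying on the sign or option gives player 1 at most a constant minus $R$.

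All values under obedience are bounded by a constant independent of $R$. So the last two deviations are unprofitable for a large enough constant $R$. Every deviation ends the game before the deviator moves again, so there are no others to consider. ∎

Now fix any joint policy and a history $h$ of positive probability at the start of the block of $q$. Let $S$ be the event that nobody exits or vetoes in this block. On $S$, define $h'$ at the start of the next block, skipping the random ending as before. Let $\bar g(h)$ be the conditional expectation of the sum of the gains $g_i$ at the first steps of those rounds that are reached.

**Lemma C.2.** *There is a constant $c$ such that, coordinatewise,*
$$WV(h)\le\mathbb E\big[\mathbf 1_S\,\mathrm{diag}(a,b)\,WV(h')\big]+c\,\bar g(h)\,\mathbf 1 .$$

*Proof.* Consider a history of positive probability at the start of round $i$. Let $u$ be its value and let $g_i$ be player $i$'s exit gain there. Exiting pays zero, so $u_i\ge-g_i$.

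Define a random vector $u^+$. It is $0$ after an exit and $-R\mathbf 1$ after a veto. Otherwise it is the value at the start of the next round, or $\beta V(h')$ if $i=3$.

The difference $u-\mathbb E[u^+]$ is a multiple of $d_i$. Hence $W_iu=\mathbb E[W_iu^+]$, and
$$W_{i-1}u=W_iu-u_i\,(D-I)c_i\le\mathbb E[W_iu^+]+g_i\,(D-I)c_i .$$
After an exit or a veto we have $W_iu^+\le0$. Chaining the three rounds and using $\beta W_3=\mathrm{diag}(a,b)\,W$ proves the lemma. ∎

Define the induced run block by block, and put $\Phi_j=\Phi_{q_j,t_j}(WV(h_j))$. We have $\Phi_{q,t}(0,0)=-1$ and $Wv(\top,1)=(1,-1)$. Lemma C.2 therefore gives the first claim of Lemma A.3, with
$$\xi_j=c\,\Big(\frac2{t_j}+\frac1{w_{q_j}t_j^2}\Big)\,\bar g(h_j).$$
The second claim of Lemma A.3 follows from the first exactly as before.

Next we analyze the entry block. Let $\rho$ be the probability that nobody exits there. Let $V$ be the value on reaching $q_0$, and put $v=v(q_0,1)$.

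By exiting, player $i$ gets $1/3$. If she does not exit, she gets $-1/6$ when a later player exits, and $\frac13+\gamma^3(V_i-v_i)$ otherwise. So $\delta$-stability implies $\rho\gamma^3(v_i-V_i)\le\delta$ for each $i$.

We have $\Phi_0=(2,\,1/w_0)\,W(V-v)$. The three coefficients of this linear form are positive and sum to at most $16/w_0$. Hence
$$\rho\gamma^3\,\Phi_0\ge-16\,\delta/w_0. \tag{5}$$
Every exit in the entry block has welfare zero, so the total welfare is
$$\rho\Big(1+\gamma^3\sum_i(V_i-v_i)\Big). \tag{6}$$

**Proof of Theorem 5.1.** For part 1, use the automaton of Lemma A.4. If the machine never halts, then $\mathrm{OPT}_0\ge1$ by Lemma C.1. If it halts, any CE with $\rho>0$ has $\Phi_0<0$, which contradicts (5) with $\delta=0$. Thus $\rho=0$, and every CE has welfare $0$ by (6).

For part 2, use $\mathcal A_\psi$. The game has polynomial size and horizon $O(m)$. If $\psi$ is true, then $\mathrm{OPT}_0\ge1$ by Lemma C.1.

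Suppose that $\psi$ is false and the policy is $\delta$-stable. Every $\beta$ is at least a positive constant. The change of measure used in Appendix B then gives
$$\rho\,\mathbb E^\circ[\bar g(h_j)]\le2^{O(m)}\delta\qquad\text{for all }j<T .$$
We also have $t_j\ge e^{-1/3}$ and $w_q\ge2^{-O(m)}$. Summing over the run and using Lemma B.1 yields
$$\rho\,\Phi_0\le-\rho\,\epsilon_0+2^{O(m)}\delta .$$
Together with (5), this gives $\rho\le2^{O(m)}\delta$. By (6), the welfare is $O(m)\,\rho$. It is at most $1/4$ when $\delta=2^{-Cm}$ for a large enough $C$. The two hardness claims follow as in the proof of Corollary 2. ∎

## D Technical Results

We use the following standard facts.

**Fact D.1.** Every finite discounted Markov game has an SPE (Fink, 1964). So does every finite-horizon game, by backward induction. In both cases, a profile is an SPE if no player gains at any history by deviating for a single step.

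**Fact D.2** (Minsky, 1967). A two-counter machine is a finite program over two nonnegative integer counters, with the three instruction types listed in Appendix A. Deciding whether a given machine never halts from zero counters is $\Pi_1$-complete. There is also a fixed machine for which it is undecidable, given $n$, whether it halts from counters $(n,0)$.

**Fact D.3** (Tarski, 1951). It is decidable whether a finite system of polynomial inequalities with rational coefficients has a real solution.

**Fact D.4** (Stockmeyer and Meyer, 1973). Deciding the truth of a quantified 3-CNF formula is PSPACE-complete.
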